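# Budgeted Edge Removal on Weighted Networks: A Constant-Factor Approximation at Every Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to slow an epidemic on a network is to remove edges so that the top singular values of the weight matrix shrink. Which edges should go when the budget is fixed? Li, Eliassi-Rad and Zhang (2023) minimize the sum of the $r$ largest squared singular values when weights can be reduced fractionally, which is a convex problem. When every edge must be kept or removed whole, the problem is NP-hard. We give a randomized algorithm, running in expected polynomial time, that never exceeds the budget and is within an absolute constant of the optimum for every $r$. It allows arbitrary nonnegative weights and removal costs, on directed graphs and on undirected graphs without loops. The algorithm returns a polynomial-size list of interventions. Every affordable intervention is matched by one member of the list at all ranks simultaneously, up to a factor of 230 in the square root of the objective. The main tool is a random walk that rounds fractional weights without raising their cost or substantially moving any singular value. For $r=1$, we give a deterministic ratio of $3+\varepsilon$ and show that a ratio of 1.14 is NP-hard.

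## 1 Introduction

A health authority can close some connections in a contact network, and each closure has a price. How should it spend a fixed budget? The largest eigenvalue of the network controls when common epidemic models die out quickly [12, 23]. This led Van Mieghem et al. [22] and Tong et al. [21] to minimize that eigenvalue by deleting a given number of edges. Le et al. [16] took several top eigenvalues into account.

Li, Eliassi-Rad and Zhang [17] formulate the problem for a weighted graph and any rank $r$. Their objective is
$$f_r(M)=\sum_{k=1}^r\lambda_k(M)^2,$$
where $\lambda_k(M)$ is the $k$-th largest singular value of the remaining weight matrix. They allow each weight to be reduced by a fraction, and solve the resulting convex program with the Frank–Wolfe algorithm. They also find that the choice of $r$ matters considerably in simulations.

The original problem, in which an edge is either kept or removed, is less well understood. For $r=1$, Saha et al. [20] reach a target eigenvalue approximately while overspending by a polylogarithmic factor. Bazgan et al. [7] meet the target while losing a polylogarithmic factor in the number of edges kept. To our knowledge, no constant-factor guarantee that respects the budget was known for the top eigenvalue or for general $r$.

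We prove such a guarantee for all ranks. Ratios below refer to $\sqrt{f_r}$.

- **Every rank.** In expected polynomial time we compute a list of affordable removal sets. For any affordable removal set, some member of the list is within a factor of 230 of it for all $r$ at once (Theorem 3.4). The rank can therefore be chosen after the algorithm has run. The same list works for every Schatten $p$-norm with $p\ge2$.
- **Rounding.** Any fractional intervention can be converted into a removal set of no greater cost, with a bound on the change in every singular value that does not depend on the number of vertices (Theorem 3.1). On an unweighted graph of maximum degree $\Delta\ge4$, the change is at most $13\sqrt\Delta$.
- **The top singular value.** For $r=1$, a deterministic algorithm has ratio $3+\varepsilon$. A ratio of 1.14 is NP-hard, even with unit weights and costs (Propositions 3.6 and 3.7).

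The rounding rests on one observation. A rounding walk can keep its error matrix bounded by controlling only the *diagonal* of a resolvent, and only at vertices that still have undecided edges. This takes a constant number of linear equations per vertex, while the walk has one variable per edge. The walk can therefore continue until the undecided edges form a sparse graph, which is easy to round.

Our guarantees concern the spectral objective, not the number of infections. On directed graphs they concern singular values, as in [17], not the Perron root. We have not optimized the constants and report no experiments.

**Organization.** Section 2 defines the problem and states two tools. Section 3 develops the algorithms. Sections 4 and 5 discuss related work and open questions. Appendix A contains the remaining proofs.

## 2 Preliminaries

**Problem setup.** Let $G=(V,E)$ be a simple undirected graph with $n$ vertices and $m$ edges. The input consists of rational weights $w_e>0$, costs $c_e\ge0$ and a budget $B\ge0$. For $e=\{u,v\}$, let $J_e$ have ones in positions $(u,v)$ and $(v,u)$ and zeros elsewhere. For $x\in\mathbb R^E$, put
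$$A(x)=\sum_e x_ew_eJ_e .$$
A vector $x\in[0,1]^E$ records the fraction of each edge that is kept. It is *affordable* if $\sum_ec_e(1-x_e)\le B$. Writing $\|M\|_{(r)}=\sqrt{f_r(M)}$, our problem is
$$\min\ \|A(z)\|_{(r)}\quad\text{over affordable } z\in\{0,1\}^E. \tag{1}$$
Unit weights, unit costs and $r=1$ give the undirected edge deletion problem of [21, 22]. Taking $c_e=w_e$ and allowing $z\in[0,1]^E$ gives the program of [17].

For a directed graph with weight matrix $W$, we use the bipartite graph with matrix $\begin{pmatrix}0&W\\W^\top&0\end{pmatrix}$. Its edges correspond to the arcs of the original graph, and it has each singular value of $W$ twice. A guarantee at rank $2r$ for this graph is a guarantee at rank $r$ for $W$, and the top singular values agree. We therefore treat only the undirected case.

We write $\|M\|$ for the spectral norm and set $\lambda_k=0$ for $k>n$. By Ky Fan's principle [9], $\|M\|_{(r)}$ is the maximum of $\|MP\|_F$ over orthogonal projections $P$ of rank at most $r$. Hence it is a norm, and
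$$\|M\|_{(r)}\le\min\{\sqrt r\,\|M\|,\ \|M\|_F\},\qquad f_r(M)\le f_{2r}(M)\le2f_r(M). \tag{2}$$
Choosing a coordinate projection shows that the squared lengths of any $r$ columns sum to at most $f_r(M)$.

**Example.** The fractional optimum is not a good enough lower bound for (1). Take an unweighted star with $d$ edges and unit costs, and suppose that one edge must be kept. The optimum of (1) for $r=1$ is 1. Keeping a fraction $1/d$ of every edge gives $1/\sqrt d$. We will have to strengthen the convex program before rounding it.

**Rounding tools.** The first tool is due to Bansal and Garg [4]; see also [2].

**Lemma 2.1.** *Let $S\subseteq\mathbb R^k$ be a subspace of codimension at most $k/4$. Semidefinite programming finds a matrix $\Sigma\succeq0$ with range contained in $S$ such that*
$$\Sigma_{ee}\le1\ \text{ for all } e,\qquad \operatorname{tr}\Sigma\ge k/4,\qquad \Sigma\preceq2\operatorname{diag}(\Sigma).$$

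The second is a form of the Beck–Fiala argument [8]. Its short proof is in Appendix A.1.

**Lemma 2.2.** *Let $x\in[0,1]^E$ and $c\in\mathbb R^E$. Let $b_e$, and $a_{v,e}$ for $v\in e$, be numbers in $[-1,1]$. In polynomial time one can find $z\in\{0,1\}^E$ that agrees with $x$ on its integral coordinates and satisfies*
$$c\cdot z\ge c\cdot x,\qquad |b\cdot(z-x)|\le3,\qquad \Big|\sum_{e\ni v}a_{v,e}(z_e-x_e)\Big|\le2\ \text{ for all } v.$$

As is customary for discrepancy algorithms, we use real arithmetic and treat the program in Lemma 2.1 as solved exactly. The budget enters only through a linear condition with rational coefficients, which can be enforced without numerical error.

## 3 Spectral Optimization by Edge Removal

We first show how to round a fractional solution whose weights and variances are bounded on a common scale. We then apply this to a strengthened convex program, one scale at a time. Finally, we treat $r=1$.

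### 3.1 Rounding within the budget

Define the *variance* of $x$ at a vertex $v$ by
$$V_v(x)=\sum_{e\ni v}w_e^2\,x_e(1-x_e).$$

**Theorem 3.1.** *Let $y\in[0,1]^E$ and $\theta>0$. Suppose that $w_e\le\theta$ for every edge and $V_v(y)\le\theta^2$ for every vertex. In expected polynomial time one can find $z\in\{0,1\}^E$ with*
$$c\cdot z\ge c\cdot y,\qquad \|A(z)-A(y)\|\le26\,\theta,\qquad \sum_ew_e^2z_e\le\sum_ew_e^2y_e+6\theta^2 .$$

The first inequality says that $z$ costs no more than $y$. By Weyl's inequality, the second says that every singular value moves by at most $26\theta$.

The theorem applies directly to the output of the algorithm of [17]. On an unweighted graph of maximum degree $\Delta\ge4$, we may take $\theta=\sqrt\Delta/2$. For $r=1$ this gives a ratio of $1+o(1)$ whenever the optimum is much larger than $\sqrt\Delta$.

**Derivation of the algorithm.** Scale the weights so that $\theta=1$. We run a random walk $x$ starting at $y$. Only *active* edges move, and all edges are active at first. Before each step we deactivate edges by two rules, in this order:

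1. An active edge with $\min(x_e,1-x_e)\le1/n$ becomes *settled*.
2. While some vertex has between 1 and 24 active edges, these edges become *peeled*, and that vertex becomes their *owner*.

Edges are never reactivated, so each vertex owns at most 24 edges. Let $F$ be the set of active edges and $U$ the set of their endpoints. If $F$ is nonempty, then $|F|\ge25|U|/2$ and $|U|\ge26$.

We bound the error $A(x-y)$ by a diagonal matrix that grows as variance is used up. Put
$$\Lambda(x)=\operatorname{diag}\big(2+3V_v(y)-3V_v(x)\big)_{v\in V},\qquad N^\pm=\Lambda(x)\mp A(x-y).$$
Note that $\Lambda(x)\preceq5I$. The walk maintains the following invariant:
$$N^\pm\succ0,\qquad\text{and}\qquad Y^\pm:=(N^\pm)^{-1}\ \text{ satisfies }\ Y^\pm_{vv}\le\tfrac34\ \text{ for all } v\in U. \tag{3}$$
At the start, $N^\pm=2I$ and $Y^\pm_{vv}=1/2$.

We choose a direction $\delta\in\mathbb R^F$ subject to
$$c\cdot\delta=0,\qquad \sum_ew_e^2\delta_e=0, \tag{4}$$
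$$\sum_{e\ni v}w_e^2(1-2x_e)\delta_e=0\qquad(v\in U), \tag{5}$$
$$\big(Y^\pm A(\delta)Y^\pm\big)_{vv}=0\qquad(v\in U,\ \text{both signs}). \tag{6}$$
There are $3|U|+2\le25|U|/8\le|F|/4$ equations, so Lemma 2.1 applies to their solution space. Let $\delta=\Sigma^{1/2}\xi$, where $\xi$ is a vector of independent uniform signs. Then $\delta$ satisfies (4)–(6), has mean zero and covariance $\Sigma$, and obeys $|\delta_e|\le\sqrt m$. We move to $x+h\delta$ for a small step size $h$.

The next lemma shows that the controlled diagonal entries have no first-order fluctuation and no upward second-order drift.

**Lemma 3.2.** *There is a positive integer $Q=n^{O(1)}$ with the following property. If (3) holds and $h\le1/Q$, then both matrices $N^\pm$ are positive definite after the step. For each $v\in U$ and each sign, $Y^\pm_{vv}$ changes by $h^2X+\rho$, where*
$$|X|\le Q,\qquad \mathbb E X\le0,\qquad |\rho|\le Qh^3 .$$

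*Proof.* Let $D$ be diagonal with $D_{vv}=\sum_{e\ni v}w_e^2\delta_e^2$. By (5),
$$V_v(x+h\delta)=V_v(x)-h^2D_{vv}. \tag{7}$$
Thus the step replaces $N^\pm$ by $N^\pm-H$, where $H=\pm hA(\delta)-3h^2D$ is supported on $U\times U$.

Fix a sign, and let $Y$ be the $U\times U$ block of $Y^\pm$. We have
$$\|Y\|\le\operatorname{tr}Y\le n,\qquad \|A(\delta)\|\le n^2,\qquad \|D\|\le n^3.$$
For a large enough polynomial $Q$, it follows that $\|Y\|\,\|H\|\le1/2$. The nonzero eigenvalues of $(N^\pm)^{-1/2}H(N^\pm)^{-1/2}$ are those of $YH$. Hence $N^\pm-H\succ0$, and the $U\times U$ block of its inverse is
$$\sum_{k\ge0}(YH)^kY=Y\pm h\,YA(\delta)Y+h^2\,Y\big(A(\delta)YA(\delta)-3D\big)Y+O(h^3n^{10}).$$
The term linear in $h$ has zero diagonal by (6). Let $X$ be the $(v,v)$ entry of the coefficient of $h^2$. It is polynomially bounded, so it remains to show that
$$\mathbb E\big[A(\delta)YA(\delta)\big]\preceq3\,\mathbb E D. \tag{8}$$

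Fix a vector $q\in\mathbb R^U$. The matrix $\Gamma$ with entries $\Gamma_{ef}=w_ew_f\,q^\top J_eYJ_fq$ is a Gram matrix, so $\Gamma\succeq0$. Using $\Sigma\preceq2\operatorname{diag}(\Sigma)$,
$$q^\top\mathbb E\big[A(\delta)YA(\delta)\big]q=\langle\Sigma,\Gamma\rangle\le2\sum_{e\in F}\Sigma_{ee}\,w_e^2\;q^\top J_eYJ_eq .$$
For $e=\{i,j\}$, the matrix $J_eYJ_e$ is positive semidefinite and supported on $\{i,j\}$. Its trace is $Y_{ii}+Y_{jj}\le3/2$. Therefore $q^\top J_eYJ_eq\le\frac32(q_i^2+q_j^2)$, and summing over $e$ gives (8). ∎

**Algorithm 1 (Round).**

1. Scale so that $\theta=1$. Set $h=1/(100nmQ)$ and $T=4m/h^2$.
2. Set $x=y$ and make every edge active.
3. Apply the two deactivation rules. If no edge is active, go to step 5.
4. If $T$ moves have been made, restart from step 2. Otherwise move to $x+h\delta$. If (3) now fails, restart from step 2; if it holds, return to step 3.
5. Round the settled edges and the peeled edges separately with Lemma 2.2, using the coefficients in Appendix A.2.

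Appendix A.2 shows that each attempt succeeds with probability at least $1/2$. The walk contributes at most 5 to the spectral error, the settled edges at most 4, and the peeled edges at most 17.

### 3.2 Approximation at every rank

**Derivation of the algorithm.** Theorem 3.1 is useful when weights and variances are small. We add constraints ensuring that the edges where they are large carry little total squared weight. Define
$$d_v(y)=\sum_{e\ni v}w_e^2y_e .$$
For integral $y$, this is the squared length of column $v$ of $A(y)$. For fractional $y$ it can be much larger than that squared length, which is what the star example exploits.

Let $R=\{1,2,4,\dots,2^{\lceil\log_2n\rceil}\}$. A *profile* is a sequence $(\tau_r)_{r\in R}$ of integer powers of two such that

- $\tau_{2r}\in\{\tau_r,2\tau_r\}$, and
- $w_e^2\le\tau_1\le2n^2w_e^2$ for some edge $e$.

There are $O(mn\log n)$ profiles. For a profile $\tau$, let $P_\tau$ be the polytope of affordable $y\in[0,1]^E$ satisfying the following conditions.

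- **(a)** $y_e=0$ whenever $w_e^2>\tau_1$.
- **(b)** For each $r\in R$, the sum of $d_v(y)$ over any set of at most $r$ vertices is at most $\tau_r$.
- **(c)** For each $r\in R$, $\ \sum_{e:\,w_e^2>\tau_r/r}w_e^2y_e\le\tau_r/2$.

Over this polytope we minimize the convex function
$$g_\tau(y)=\max_{r\in R}\ \|A(y)\|_{(r)}/\sqrt{\tau_r}.$$

**Lemma 3.3.** *Let $z^*\in\{0,1\}^E$ be affordable and nonzero. Let $\tau_r$ be the least power of two that is at least $f_r(A(z^*))$. Then $\tau$ is a profile, $z^*\in P_\tau$ and $g_\tau(z^*)\le1$.*

*Proof.* If $w$ is the largest weight kept by $z^*$, then $w\le\lambda_1(A(z^*))\le nw$. Together with (2), this shows that $\tau$ is a profile and that (a) holds. Condition (b) is the bound on column lengths from Section 2.

By (b), fewer than $r$ vertices have $d_v(z^*)>\tau_r/r$, and their values sum to at most $\tau_r$. A kept edge with $w_e^2>\tau_r/r$ has both endpoints among them, so it is counted twice in this sum. This proves (c). The bound on $g_\tau$ is immediate. ∎

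**Algorithm 2 (All ranks).** If removing every edge is affordable, return that solution. Otherwise, do the following for each profile $\tau$ with $P_\tau\ne\emptyset$.

1. Find $y\in P_\tau$ minimizing $g_\tau$ up to additive error 1. Remove the edges with $y_e=0$.
2. Give each remaining edge $e=\{u,v\}$ the scale $\ell_e=\max\{w_e^2,d_u(y),d_v(y)\}$. For $j\in\mathbb Z$, let $E_j=\{e:4^{j-1}<\ell_e\le4^j\}$.
3. Apply Algorithm 1 to each nonempty $E_j$ with $\theta=2^j$. Combine the results into $z\in\{0,1\}^E$, and add $z$ to the list.

**Theorem 3.4.** *Algorithm 2 runs in expected polynomial time and returns $O(mn\log n)$ affordable vectors in $\{0,1\}^E$. For every affordable $z^*\in\{0,1\}^E$, some returned vector $z$ satisfies*
$$\|A(z)\|_{(r)}\le230\,\|A(z^*)\|_{(r)}\qquad\text{for all } r=1,\dots,n .$$

The proof is in Appendix A.3. At a given rank $r$, it splits the rounding error at the scale $\tau_r/r$. The classes below that scale have small spectral norm, and the classes above it have small Frobenius norm. The rounding itself does not depend on $r$.

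**Corollary 3.5.** *The best member of the list is a 230-approximation to (1) for any $r$. It is also a 230-approximation for minimizing any Schatten $p$-norm with $2\le p\le\infty$. For any symmetric gauge function of the squared singular values, the ratio is at most $230^2$.*

*Proof.* Apply Theorem 3.4 to an optimal $z^*$. The squared singular values of $A(z)$ are weakly majorized by $230^2$ times those of $A(z^*)$. The claims follow from Fan's dominance theorem [9]. ∎

A list is necessary here. Take one edge of weight $k^{1/4}$ and cost 1, and a disjoint matching of $k$ edges, each of weight 1 and cost $1/k$. Let $B=1$. Removing the heavy edge gives $f_1=1$, and removing the matching gives $f_{2k}=2\sqrt k$. Every affordable solution keeps either the heavy edge or the whole matching. It therefore has $f_1\ge\sqrt k$ or $f_{2k}\ge2k$, so no single solution is good at both ranks.

**Running time analysis.** For each profile, step 1 minimizes a convex function over a rational polytope. Sorting gives a separation oracle for (b), and a singular value decomposition gives a subgradient of $g_\tau$. The ellipsoid method therefore solves this step in polynomial time [13]. Step 3 makes at most $m$ calls to Algorithm 1. Each call takes at most two attempts in expectation, and each attempt solves polynomially many semidefinite programs.

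### 3.3 The largest singular value

For $r=1$, the positivity of the Perron vector allows a simpler algorithm with a much smaller ratio.

**Proposition 3.6.** *For $r=1$ and any $\varepsilon>0$, problem (1) has a deterministic $(3+\varepsilon)$-approximation, running in time polynomial in the input size and $1/\varepsilon$.*

Some constant loss is unavoidable. Let $\varphi=(1+\sqrt5)/2$.

**Proposition 3.7.** *For $r=1$, approximating (1) within any factor smaller than $\varphi/\sqrt2\approx1.144$ is NP-hard, even with unit weights and unit costs.*

Both proofs are in Appendix A.4.

## 4 Related Work

**Spectral interventions.** Edge scores built from eigenvectors are the basis of the deletion algorithms in [16, 21, 22]. The closest approximation results that we know are those of Saha et al. [20] and Bazgan et al. [7], both for the top eigenvalue with a prescribed target. The former use closed walks. The latter round a semidefinite relaxation at random, and our program strengthens a relaxation of the same kind. The weighted top-$r$ objective and its fractional optimization come from Li et al. [17].

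Enumerating the top-$r$ values of an optimum at geometrically spaced ranks follows the work of Chakrabarty and Swamy [11] on minimum-norm optimization. The edge labels in Proposition 3.6 are the labelings of Lu and Man [18].

**Matrix discrepancy.** Independent rounding incurs a spectral error with an additional term of order up to $\sqrt{\log n}$ [1]. Bilu and Linial [10] construct signings with error $O(\sqrt{\Delta\log^3\Delta})$. The existence of roundings with error of order $\theta$ follows from the method of interlacing polynomials [15, 19]. Constructive versions of such bounds are an active subject, and we make no priority claim for the order of the spectral error in Theorem 3.1. Our application also needs the cost and total squared weight to be controlled, so we prove the full statement directly.

Several ingredients of that proof are established ideas. Resolvent barriers come from Batson, Spielman and Srivastava [6]. Walks with nearly diagonal covariance, and the use of remaining variance to pay for their fluctuations, come from Bansal, Dadush and Garg [3] and Bansal and Garg [4]. A diagonal correction to the resolvent driven by variances is familiar from free-probability bounds on random matrices [5].

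## 5 Conclusion

Removing whole edges to minimize the top squared singular values admits a constant-factor approximation within the given budget. The constant does not depend on the rank, the weights, the costs or the size of the graph. One polynomial-size list of interventions serves all ranks.

We leave two questions open. First, what is the best ratio? For $r=1$ it lies between 1.144 and $3+\varepsilon$, assuming $\mathrm P\neq\mathrm{NP}$, and the gap is much wider for general $r$. Second, can the rounding be done without a semidefinite program at each step? A faster version would be needed for large mobility networks.

## A Complete Proofs

### A.1 Proof for the combinatorial rounding

**Proof of Lemma 2.2.** Suppose that $k\ge1$ coordinates are fractional. We look for a direction supported on them that preserves

- the $a$-weighted sum at each vertex with at least three fractional edges, and
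- the $b$-weighted sum, if $k\ge4$.

There are at most $2k/3$ equations of the first kind. The total is thus smaller than $k$, and a nonzero direction exists. Choose its sign so that $c\cdot x$ does not decrease, and move until another coordinate becomes integral. Repeat until no coordinate is fractional.

The sum at a vertex is unchanged until at most two of its edges are fractional, so it changes by at most 2 overall. Likewise, the $b$-weighted sum changes by at most 3. ∎

### A.2 Proof for the rounding algorithm

**Proof of Theorem 3.1.** We take $\theta=1$. Since $h\sqrt m\le1/n$, the walk stays in $[0,1]^E$.

*An attempt succeeds with probability at least $1/2$.* Fix a vertex $v$ and a sign. Follow $Y^\pm_{vv}$ until $v$ leaves $U$ or the attempt ends. By Lemma 3.2, at all such times
$$Y^\pm_{vv}\le\tfrac12+h^2\sum_t\big(X_t-\mathbb E[X_t\mid\text{past}]\big)+TQh^3 .$$
The last term equals $4mQh<1/8$. The middle term is a martingale with variance at most $Th^4Q^2=4mh^2Q^2$. By Doob's maximal inequality, it reaches $1/8$ with probability at most $256\,mh^2Q^2$.

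Lemma 3.2 also preserves positive definiteness. A union bound over the $2n$ choices of vertex and sign shows that (3) fails with probability at most $512\,nmh^2Q^2<1/4$.

Next, $\sum_ex_e(1-x_e)$ lies in $[0,m/4]$. Each move decreases it in expectation by $h^2\operatorname{tr}\Sigma\ge h^2/4$. The expected number of moves in an attempt is therefore at most $m/h^2=T/4$. By Markov's inequality, the attempt reaches $T$ moves with probability at most $1/4$.

*The error of the walk.* Let $x$ be the endpoint of a successful attempt. Since $N^\pm\succ0$ and $\Lambda(x)\preceq5I$,
$$\|A(x-y)\|\le5 .$$
Equations (4) and (7) give
$$c\cdot x=c\cdot y,\qquad \sum_ew_e^2x_e=\sum_ew_e^2y_e,\qquad V_v(x)\le V_v(y)\le1 .$$
Every edge is now settled or peeled. We apply Lemma 2.2 to the two sets separately, with $b_e=w_e^2$ both times. This gives the first and third inequalities of the theorem. It remains to choose the coefficients $a_{v,e}$ and bound the spectral error.

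*Settled edges.* Put $a_{v,e}=1$ if $x_e\le1/2$, and $a_{v,e}=-1$ otherwise. For $z_e\in\{0,1\}$,
$$|z_e-x_e|\le a_{v,e}(z_e-x_e)+2\min(x_e,1-x_e).$$
Summing over the settled edges at $v$ gives $\sum|z_e-x_e|\le2+2=4$. The error matrix on these edges is symmetric, with absolute row sums at most 4. Its spectral norm is at most 4.

*Peeled edges.* Put $a_{v,e}=w_e^2(1-2x_e)$. For $z_e\in\{0,1\}$,
$$(z_e-x_e)^2=x_e(1-x_e)+(1-2x_e)(z_e-x_e).$$
Summing over the peeled edges at $v$ gives
$$\sum w_e^2(z_e-x_e)^2\le V_v(x)+2\le3 .$$
Write the error matrix on these edges as $L+L^\top$, placing the entry for each edge in the row of its owner. Each row of $L$ has at most 24 nonzero entries, and each column has squared length at most 3. By Cauchy–Schwarz, for any vector $q$,
$$\|Lq\|^2\le24\sum_{u,v}L_{vu}^2q_u^2\le72\,\|q\|^2 .$$
Thus $\|L+L^\top\|\le2\sqrt{72}<17$.

The three errors sum to at most $5+4+17=26$. ∎

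### A.3 Proof for the approximation guarantee

**Proof of Theorem 3.4.** If removing every edge is affordable, the claim is trivial. Otherwise every affordable $z^*$ is nonzero.

Each class $E_j$ satisfies the hypotheses of Theorem 3.1 with $\theta=2^j$. Indeed, its weights are at most $2^j$, and the variance at an endpoint $v$ of one of its edges is at most $d_v(y)\le4^j$. Rounding does not increase the removal cost of any class, so every returned vector is affordable.

Fix $z^*$, and let $\tau$ be its profile from Lemma 3.3. The corresponding $y$ satisfies $g_\tau(y)\le2$. Let $z$ be its rounding, and let $Z_j$ be the part of $A(z-y)$ supported on $E_j$. Theorem 3.1 and the inequality $(z_e-y_e)^2\le z_e+y_e$ give
$$\|Z_j\|\le26\cdot2^j,\qquad \|Z_j\|_F^2\le4\sum_{e\in E_j}w_e^2y_e+12\cdot4^j . \tag{9}$$
Fix $r\in R$ and put $t=\sqrt{\tau_r/r}$. Call a nonempty class *low* if $2^{j-1}<t$, and *high* otherwise.

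*Low classes.* Their values of $2^j$ sum to less than $4t$. By (2) and (9),
$$\Big\|\sum_{j\ \mathrm{low}}Z_j\Big\|_{(r)}\le\sqrt r\cdot104\,t=104\sqrt{\tau_r}.$$

*High classes.* An edge in a high class has $\ell_e>t^2$. Either $w_e^2>t^2$, or the edge has an endpoint with $d_v(y)>t^2$. By (c), edges of the first kind contribute at most $\tau_r/2$ to $\sum w_e^2y_e$. By (b), fewer than $r$ vertices have $d_v(y)>t^2$, and the edges touching them contribute at most $\tau_r$. The total contribution is at most $3\tau_r/2$.

Conditions (a) and (b) also give $\ell_e\le\tau_1\le\tau_r$ for every edge. Hence each nonempty class has $4^j<4\tau_r$, and these powers sum to at most $16\tau_r/3$. The matrices $Z_j$ have disjoint supports, so (9) yields
$$\Big\|\sum_{j\ \mathrm{high}}Z_j\Big\|_F^2\le6\tau_r+64\tau_r=70\,\tau_r .$$

*Combining the bounds.* By (2) and the triangle inequality,
$$\|A(z)\|_{(r)}\le\big(2+104+\sqrt{70}\big)\sqrt{\tau_r}\le115\sqrt{\tau_r}\qquad(r\in R).$$
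For an arbitrary $r\le n$, choose $r'\in R$ with $r\le r'<2r$. Then $\tau_{r'}<2f_{r'}(A(z^*))\le4f_r(A(z^*))$. It follows that
$$\|A(z)\|_{(r)}\le\|A(z)\|_{(r')}\le230\,\|A(z^*)\|_{(r)} .$$
The size of the list and the running time were bounded in Section 3.2. ∎

### A.4 Proofs for the largest singular value

**Proof of Proposition 3.6.** Let $\mathrm{OPT}$ be the optimum. We may assume it is positive, so it lies between $\min_ew_e$ and $n\max_ew_e$.

Fix $\lambda>0$ and a small rational $\eta>0$. An *option* for an edge $e=\{u,v\}$ assigns the label $w_e\rho$ to $u$ and the label $w_e/\rho$ to $v$. Here $\rho$ is an integer power of $1+\eta$, and both labels must be at most $\lambda$. Each edge has polynomially many options. Consider the linear program that puts nonnegative masses on options so that

- the total mass $y_e$ of each edge is at most 1,
- $y$ is affordable, and
- at each vertex, the sum of the labels weighted by their masses is at most $\lambda$.

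This program is feasible when $\lambda\ge(1+\eta)\mathrm{OPT}$. To see this, take a positive Perron vector $p$ on each component of an optimal remaining graph. Give a kept edge $\{u,v\}$ the label $w_ep_v/p_u$ at $u$. The labels at each vertex sum to the spectral radius of its component, which is at most $\mathrm{OPT}$. Rounding the ratios to powers of $1+\eta$ increases each label by a factor of at most $1+\eta$.

Binary search therefore finds a feasible solution with $\lambda\le(1+\eta)^2\mathrm{OPT}$. Remove the edges with $y_e=0$. For the others, let $\alpha_{v,e}\le\lambda$ be the mean label of $e$ at $v$. By Cauchy–Schwarz, $\alpha_{u,e}\alpha_{v,e}\ge w_e^2$.

Apply Lemma 2.2 with $a_{v,e}=\alpha_{v,e}/\lambda$ and $b=0$. It returns an affordable $z$ with $\sum_{e\ni v}\alpha_{v,e}z_e\le3\lambda$ for all $v$. For any vector $q$,
$$|q^\top A(z)q|\le\sum_{e=\{u,v\}}2z_ew_e|q_uq_v|\le\sum_{e=\{u,v\}}z_e\big(\alpha_{u,e}q_u^2+\alpha_{v,e}q_v^2\big)\le3\lambda\|q\|^2 .$$
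Choosing $\eta$ with $3(1+\eta)^2\le3+\varepsilon$ completes the proof. ∎

**Proof of Proposition 3.7.** It is NP-complete to decide whether a graph on $3k$ vertices has a spanning collection of vertex-disjoint paths with three vertices each [14]. We may assume that the graph has $m\ge2k$ edges. Set $B=m-2k$. If the paths exist, keeping only their edges gives spectral radius $\sqrt2$.

Conversely, suppose that an affordable solution has spectral radius below $\varphi$. A connected graph with at least three edges contains a four-vertex path, a three-leaf star or a triangle. These have spectral radii $\varphi$, $\sqrt3$ and 2. So every component of the solution has at most two edges.

Such a component has at most $2/3$ as many edges as vertices, with equality only for a three-vertex path. The solution keeps at least $2k$ edges on $3k$ vertices, so all its components are three-vertex paths. Any ratio below $\varphi/\sqrt2$ would therefore decide the NP-complete problem. ∎
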